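# How much can simulated noise help? A sharp limit for sinusoid detection in stellar noise of finite coherence time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sulis, Mary and Bigot detect planetary signatures in a time series of $N$ samples by standardizing its periodogram with $L$ simulated noise series. For fixed $L$, their test of the maximum needs a signal-to-noise ratio (SNR) of order $N^{1/L}$. We determine how far any detector can lower this requirement when the noise is Gaussian and its unknown spectrum is an arbitrary mixture of Lorentzian lines, with lifetimes below a known bound $\tau$. The sampling is even, the simulations are unbiased, and the signal is a fixed number of separated sinusoids away from the zero and Nyquist frequencies.

Let $b=N/\tau$. If $b$ stays away from zero and $(L+1)b=o(\log N)$, the minimax SNR is asymptotic to
$$\frac{(\log N)^4}{8\,(L+1)^3\,b^2(b+2)}.$$
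The lower bound holds for all tests and comes from a sinusoid placed in an explicit spectral valley. It is attained by a periodogram standardized by its trimmed sidebands. We also obtain the order of the minimax SNR for every $L$ and every $\tau\le N$.

## 1. Introduction

In radial velocity data, a low mass planet appears as a few weak sinusoids in the colored noise of its host star. Sulis, Mary and Bigot [1] proposed to calibrate the detection with $L$ hydrodynamical simulations of this noise. They use
$$\widetilde P(\nu)=P(\nu)/\overline P(\nu),$$
where $P$ is the periodogram of the observation and $\overline P$ is the mean periodogram of the simulations. The asymptotic null law of $\widetilde P$ is $F(2,2L)$, whatever the power spectral density (PSD) of the noise. This law is heavy tailed. For fixed $L$ the detection threshold therefore grows like $N^{1/L}$, against $\log N$ for a known PSD. As one simulation takes months, it matters how much of this loss is unavoidable.

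In Statistics, detection limits for sinusoids are known in white noise [5, 6]. In colored noise, classical tests compare an ordinate with a local estimate of the background [7, 8], and rely on the PSD being nearly flat over the band used. In Astronomy, the method of [1] has been extended to other test statistics and more realistic data [2, 3, 4]. Other works separate planets from stellar activity by the finite lifetime of the latter [10, 11]. To our knowledge, none of these studies gives a lower bound that quantifies the joint effect of the noise lifetime and the number of simulations.

We give such a bound, with its exact constant. The only assumption on the PSD is that every noise component loses coherence within a time $\tau$, which may be comparable to the record length. A damped mode can then imitate a planet, but it carries Lorentzian wings. A detector can check that these wings are absent from all $L+1$ series. This check is hardest when the planet lies in a valley of the PSD whose walls resemble the wings. For fixed $L$ and $N/\tau$, the outcome is that $N^{1/L}$ can be lowered to order $(\log N)^4$, and no further.

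Several ingredients are classical: trimmed denominators [9], truncated second moments for lower bounds [12], the optimal weights for the mean of an Ornstein–Uhlenbeck process [13], and the Gaussian correlation inequality [15]. The determinant in Sec. 5 is of the type met in small ball estimates for integrated Brownian motion [14].

Sec. 2 states the model and the results. Sec. 3 studies tapered periodograms and Sec. 4 defines the test. Its false alarm and detection rates are derived in Sec. 5 and Sec. 6. Sec. 7 proves the lower bound.

## 2. Statistical model and results

We observe $X_0(j)$ and $L\ge0$ training series $X_\ell(j)=W_\ell(j)$, for $j=1,\dots,N$. The noises $W_0,\dots,W_L$ are independent, real, centered, stationary and Gaussian. They share the autocovariance $r(u)=\int_{-1/2}^{1/2}S(\nu)e^{2\pi \mathrm i\nu u}d\nu$. The hypotheses are
$$\mathcal H_0:\ X_0(j)=W_0(j),\qquad \mathcal H_1:\ X_0(j)=\sum_{i=1}^{N_s}\alpha_i\sin(2\pi f_ij+\phi_i)+W_0(j).$$
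The number $N_s\ge1$ is fixed, and the amplitudes $\alpha_i>0$, frequencies and phases are unknown. The $f_i$ lie in a fixed compact interval $\mathcal F\subset(0,1/2)$ of positive length, and are at least $(\log N)/N$ apart. The SNR is
$$\rho:=\min_i\frac{N\alpha_i^2}{4S(f_i)}.$$
For one sinusoid on the Fourier grid, $2\rho$ is the noncentrality parameter of [1].

The PSD is an unknown member of the class $\mathcal S_\tau$ defined by
$$r(u)=e^{-|u|/\tau}r_0(u),\qquad r_0\neq0\ \text{any positive semidefinite sequence}.$$
This class contains white noise, all lines $e^{-|u|/\tau'}\cos(2\pi\nu u)$ with $\tau'\le\tau$, and their positive combinations. It increases with $\tau$, and its members satisfy the assumptions of [1]. Any positive PSD with exponentially decaying autocovariance belongs to $\mathcal S_\tau$ for $\tau$ large enough, because the Fourier series of $e^{|u|/\tau}r(u)$ tends uniformly to $S$.

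A test is any decision rule based on $X_0,\dots,X_L$, and it may depend on $\tau$. We write $\mathrm{P_{FA}}$ and $\mathrm{P_{DET}}$ for its false alarm and detection probabilities. Fix $\delta\in(0,1/2)$. The *minimax SNR* $\rho^\star$ is the infimum of the $\rho_0$ for which some test has, for all $S\in\mathcal S_\tau$, both $\mathrm{P_{FA}}\le\delta$ and $\mathrm{P_{DET}}\ge1-\delta$ whenever $\rho\ge\rho_0$. Put
$$d:=L+1,\qquad b:=\frac N\tau,\qquad c_0:=\frac{\log N}{2d},\qquad \rho_c:=\frac{(\log N)^4}{8d^3b^2(b+2)}=\frac{2d\,c_0^4}{b^2(b+2)}.\tag{1}$$

**Theorem.** *Consider any sequence of triples $(N,L,\tau)$ such that*
$$N\to\infty,\qquad\liminf b>0,\qquad (L+1)\,b=o(\log N).\tag{2}$$
*Let $\varepsilon\in(0,1)$. With extrema taken over $S\in\mathcal S_\tau$ and the signal parameters:*

*(i) every sequence of tests satisfies*
$$\sup\mathrm{P_{FA}}+\sup_{\rho\ge(1-\varepsilon)\rho_c}(1-\mathrm{P_{DET}})\ge1-o(1);$$

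*(ii) some sequence of tests satisfies*
$$\sup\mathrm{P_{FA}}\to0,\qquad\inf_{\rho\ge(1+\varepsilon)\rho_c}\mathrm{P_{DET}}\to1.$$

*In particular $\rho^\star/\rho_c\to1$.*

**Corollary.** *For all large $N$, all $L\ge0$ and all $0<\tau\le N$,*
$$\rho^\star\asymp\log N+\frac{(\log N)^4}{(L+1)^3}\Big(\frac\tau N\Big)^3,$$
*with constants depending only on $\mathcal F$, $N_s$ and $\delta$.*

We assume (2) until Sec. 7.4. It implies $c_0\to\infty$, $b=o(c_0)$ and $\rho_c\to\infty$. Both parts of the Theorem concern the limit of the minimax sum of errors, so by passing to subsequences we may suppose that $b\to b_\infty\in(0,\infty]$. The constants $C$ and the $o(1)$ terms are uniform in $S$ and in the signal. They may depend on $\mathcal F$, $N_s$, $\varepsilon$, $b_\infty$ and the tapers chosen below.

## 3. Statistics of tapered periodograms

### 3.1. Local form of the PSD

Around a frequency $\nu\in\mathcal F$ we use the rescaled PSD
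$$s(\omega):=\frac1N\,S\Big(\nu+\frac{\omega}{2\pi N}\Big).$$
It has period $2\pi N$. In Sec. 3 to 6, integrals over this variable cover one period unless otherwise stated. Define
$$\langle\omega\rangle:=2N\Big|\sin\frac{\omega}{2N}\Big|,\qquad\tilde b:=2N\sinh\frac b{2N},\qquad p(\omega):=\frac1{\tilde b^2+\langle\omega\rangle^2}.$$
Summing a geometric series gives
$$\frac1{2\pi}\int p(\omega)e^{\mathrm i\omega u/N}d\omega=\frac{e^{-|u|/\tau}}{2N\sinh(b/N)}\le\frac{e^{-|u|/\tau}}{2b},\qquad u\in\mathbb Z.\tag{3}$$
By Herglotz's theorem applied to $r_0$, there is a positive measure $\mu$ such that
$$s(\omega)=\int p(\omega-\xi)\,\mu(d\xi).\tag{4}$$
The function $\langle\cdot\rangle$ satisfies the triangle inequality, so
$$p(\omega)^{-1/2}\le p(\omega')^{-1/2}+\langle\omega-\omega'\rangle.\tag{5}$$
Since $p^{-1/2}\ge b$, every function of the form (4) obeys the Harnack inequality
$$s(\omega')\le\big(1+\langle\omega-\omega'\rangle/b\big)^2s(\omega).\tag{6}$$

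### 3.2. Tapered Fourier coefficients

A *taper* is a nonzero smooth function $g\ge0$ with compact support in $(0,1)$. Put
$$Z^g_\ell(\nu,\omega):=\frac1N\sum_{j=1}^Ng(j/N)X_\ell(j)e^{-\mathrm i(2\pi\nu+\omega/N)j},\qquad\hat g(\omega):=\frac1N\sum_{j=1}^Ng(j/N)e^{-\mathrm i\omega j/N}.$$
Summation by parts gives $|\hat g(\omega)|\le C(1+\langle\omega\rangle)^{-5}$. With the triangle inequality, this implies
$$\int|\hat g(\omega-x)\hat g(\omega'-x)|\,(1+\langle\omega-x\rangle)(1+\langle\omega'-x\rangle)\,dx\le\frac C{(1+\langle\omega-\omega'\rangle)^2}.\tag{7}$$
For a series containing only noise, write $Z(\omega)=Z^g_\ell(\nu,\omega)$. Then
$$\mathbb E\,Z(\omega)\overline{Z(\omega')}=\frac1{2\pi}\int\hat g(\omega-x)\overline{\hat g(\omega'-x)}\,s(x)\,dx.\tag{8}$$

By (6) and (7), the modulus of (8) is at most $C\sqrt{s(\omega)s(\omega')}\,(1+\langle\omega-\omega'\rangle)^{-2}$. Since $|\hat g|\ge1/C$ on $[-1,1]$, (6) also gives a lower bound on the variance. Hence
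$$s(\omega)/C\le\mathbb E|Z(\omega)|^2\le Cs(\omega),\qquad|\mathrm{corr}(Z(\omega),Z(\omega'))|\le\frac{C}{(1+\langle\omega-\omega'\rangle)^{2}}.\tag{9}$$
These bounds on the integral (8) hold for any $s$ of the form (4), including a single kernel $p(\cdot-\xi)$.

As the data are real, $\overline{Z(\omega')}=Z(\omega'^*)$, where $x^*:=-4\pi N\nu-x$ is the mirror frequency. When $\omega,\omega'=O(\log N)$, we have $\langle\omega-\omega'^*\rangle\ge N/C$ because $\nu\in\mathcal F$. In that range,
$$|\mathrm{corr}(Z(\omega),\overline{Z(\omega')})|\le CN^{-2}.\tag{10}$$
Finally, the covariance matrix of $(\mathrm{Re}\,Z,\mathrm{Im}\,Z)$ has eigenvalues $(\mathbb E|Z|^2\pm|\mathbb EZ^2|)/2$. For $\omega=O(\log N)$ we obtain
$$\Pr(|Z|^2>x)\le e^{-x/v'},\qquad v':=\mathbb E|Z|^2+|\mathbb EZ^2|=(1+o(1))\,\mathbb E|Z|^2.\tag{11}$$

## 4. Statistical tests

### 4.1. Two reference tests

The tests $\widetilde T$ and $\widetilde T_{N_c}$ of [1] threshold the largest and the $N_c$-th largest ordinate of $\widetilde P$. Fix $L\ge1$ and $N_c$, and take white noise. The null ordinates are then independent with tail $(1+\gamma/L)^{-L}$, so the level $\delta$ forces a threshold of order at least $N^{1/L}$. Sinusoids on the Fourier grid with common SNR $\rho$ affect only $N_s$ ordinates, which are $O_P(1+\rho)$. Thus $\mathrm{P_{DET}}\le\delta+o(1)$ whenever $\rho=o(N^{1/L})$.

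If $S$ is known, one can instead compare $|Z_0^g(\nu,0)|^2$ with $2v'\log N$ on the grid
$$\mathcal G:=\mathcal F\cap\lceil N\log N\rceil^{-1}\mathbb Z.$$
By (6), (9) and (11), both errors vanish once $\rho\ge C\log N$. For fixed $L$ and $b$, the extra factor $(\log N)^3$ in the Theorem is therefore due to ignorance of the PSD.

### 4.2. Standardization by trimmed sidebands

In Sec. 4.2 to 6, let $c:=(1+\varepsilon)^{1/5}c_0$. Since $\int_{\mathbb R}\log(1+4x^{-4})dx=4\pi$, the quantity
$$I_\eta:=\frac1{4\pi(1+\eta)}\int_{\eta\le|x|\le1/\eta}\log\Big(1+\frac4{(1+\eta)x^4}\Big)dx$$
tends to $1$ as $\eta\to0$. Fix $\eta\in(0,1)$ such that $(1+\varepsilon)^{1/5}I_\eta>1$. The sideband offsets are
$$\omega_k:=2\pi(1+\eta)k,\qquad k\in\mathcal K:=\{k\in\mathbb Z:\ \eta c\le|\omega_k|\le c/\eta\}.$$

**Taper of the numerator.** We choose a taper $w$ with $\int w=1$ and
$$\frac1{N^2}\sum_{j,j'}w(j/N)w(j'/N)e^{-|j-j'|/\tau}\le(1+\eta+o(1))\frac2{b+2}.\tag{12}$$
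If $b_\infty=\infty$, any such $w$ bounded by $1+\eta$ works. If $b_\infty<\infty$, consider the probability measure $(\delta_0+\delta_1+b_\infty dt)/(b_\infty+2)$ on $[0,1]$. It integrates $e^{-b_\infty|t-t'|}$ to $2/(b_\infty+2)$ for every $t'\in[0,1]$. A close enough smooth weak approximation of it satisfies (12).

**Taper of the denominator.** Let $a=1/(1+\eta)$, and let $g$ be a taper that is positive on a closed interval of length $a$. Put
$$h(t):=g(t)\Big(a\sum_{m\in\mathbb Z}g(t+ma)^2\Big)^{-1/2}.$$
The $a$-periodization of $h^2$ equals $1/a$, so the functions $h(t)e^{-\mathrm i\omega_kt}$ are orthonormal. Their sampled Gram matrix is
$$G_{kk'}:=\frac1N\sum_jh(j/N)^2e^{-\mathrm i(\omega_k-\omega_{k'})j/N}=\frac1{2\pi}\int\hat h(\omega_k-x)\overline{\hat h(\omega_{k'}-x)}\,dx.$$
Each entry of $G-\mathrm{Id}$ is $O(c/N)$, and $|\mathcal K|=O(c)$. Hence, in operator norm,
$$\|G-\mathrm{Id}\|=o(1),\qquad\sum_{k\in\mathcal K}|\hat h(\omega_k-x)|^2\le\|G\|\quad\text{for all }x.\tag{13}$$

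**The test.** Pool the observation and the simulations in the sidebands:
$$U_k(\nu):=\frac1{\omega_k^2}\sum_{\ell=0}^L|Z^h_\ell(\nu,\omega_k)|^2,\qquad k\in\mathcal K.$$
Let $Q(\nu)$ be the sum of the $U_k(\nu)$ without the $N_t:=\lfloor\sqrt c\rfloor$ largest. The test is
$$T:=\max_{\nu\in\mathcal G}\frac{|Z_0^w(\nu,0)|^2}{Q(\nu)}\ \underset{\mathcal H_0}{\overset{\mathcal H_1}{\gtrless}}\ \gamma:=\frac{4c^4}{b(b+2)}.\tag{14}$$
Note that $Q=\min_IQ_I$, where $Q_I:=\sum_{k\in I}U_k$ and $I$ runs over the subsets of $\mathcal K$ that omit $N_t$ indices.

## 5. Behavior under $\mathcal H_0$ and false alarm rate

Fix $S\in\mathcal S_\tau$ and $\nu\in\mathcal G$. Let $v:=\mathbb E|Z_0^w(\nu,0)|^2$ and $\mathcal B:=\{\omega:\eta c/2\le|\omega|\le2c/\eta\}$. We first show that noise power in the numerator forces noise power in the sidebands.

**Lemma 1.** *On $\mathcal B$ we have $s(\omega)\ge A/\omega^2$, where $A=(1-o(1))\,v\,b(b+2)/(1+\eta)$.*

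*Proof.* Both $s$ and $v$ are linear in the measure $\mu$ of (4). It is therefore enough to treat $s=p(\cdot-\xi)$, uniformly in $\xi$.

Suppose $\langle\xi\rangle\le\sqrt{bc}$. By (3), (12) and $w\ge0$, we have $v\,b(b+2)\le1+\eta+o(1)$. Also
$$\omega^2p(\omega-\xi)\ge\frac{\omega^2}{(\tilde b+\sqrt{bc}+|\omega|)^2}=1-o(1),$$
because $b=o(c)$. The claim follows.

Suppose $\langle\xi\rangle>\sqrt{bc}$. Then (5) gives $p(\omega-\xi)\ge p(\xi)(1+|\omega|/\sqrt{bc})^{-2}$, and (9) gives $v\le Cp(\xi)$. Hence $\omega^2p(\omega-\xi)\ge v\,bc/C$. This exceeds $v\,b(b+2)$ for large $N$. ∎

**Lemma 2.** *For each $\ell$, the real and imaginary parts of $(\omega_kZ^h_\ell(\nu,\omega_k))_{k\in\mathcal K}$ have joint covariance matrix $\succeq(1-o(1))\frac A2\,\mathrm{Id}$.*

*Proof.* Let $(y_k)$ be a complex unit vector and $H(x):=\sum_ky_k\omega_k\hat h(\omega_k-x)$. The variance of $\mathrm{Re}\sum_ky_k\omega_kZ^h_\ell(\nu,\omega_k)$ is
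$$\frac1{8\pi}\int\big|H(x)+\overline{H(x^*)}\big|^2s(x)\,dx\ \ge\ \frac A2\cdot\frac1{2\pi}\int_{\mathcal B}\big|H(x)+\overline{H(x^*)}\big|^2\frac{dx}{x^2}.$$
Here we kept only $\mathcal B$ and its mirror image, which are disjoint and contribute equally, and we applied Lemma 1. On $\mathcal B$, the decay of $\hat h$ gives $H(x^*)=O(1/N)$. It remains to show that $\frac1{2\pi}\int_{\mathcal B}|H(x)|^2x^{-2}dx=1+o(1)$.

This integral is a quadratic form in $y$. Its matrix $\Gamma$ is obtained by inserting the factor $\chi_k(x)\chi_{k'}(x)$ in the integral for $G_{kk'}$, where $\chi_k(x):=\mathbf 1_{\mathcal B}(x)\,\omega_k/x$. We have
$$|\chi_k(x)-1|\le C\langle x-\omega_k\rangle/c.$$
Indeed, $|x|\ge\eta c/2$ on $\mathcal B$, and $\langle x-\omega_k\rangle\ge c/C$ outside $\mathcal B$. By (7),
$$|\Gamma_{kk'}-G_{kk'}|\le Cc^{-1}(1+|k-k'|)^{-2}.$$
Summing along rows gives $\|\Gamma-G\|\le C/c$, and (13) concludes the proof. ∎

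The numerator and denominator of (14) are dependent. We handle this with Royen's theorem [15]: a centered Gaussian measure satisfies $\Pr(K_1\cap K_2)\ge\Pr(K_1)\Pr(K_2)$ for all closed symmetric convex sets $K_1,K_2$. With $Z=Z_0^w(\nu,0)$ and (11), it gives
$$\Pr(|Z|^2>x,\ Q_I\le y)\le e^{-x/v'}\Pr(Q_I\le y).$$
Splitting according to $nv'<|Z|^2\le(n+1)v'$, we obtain
$$\Pr(|Z|^2>\gamma Q_I)\le\sum_{n\ge0}e^{-n}\Pr\big(\gamma Q_I/v'\le n+1\big)\le5\,\mathbb E\,e^{-\gamma Q_I/v'}.$$

A real centered Gaussian vector $Y$ of covariance $\Sigma$ satisfies $\mathbb Ee^{-\lambda|Y|^2}=\det(\mathrm{Id}+2\lambda\Sigma)^{-1/2}$, which decreases with $\Sigma$. The $d$ series are independent, so Lemma 2 and the value of $\gamma$ yield
$$\mathbb E\,e^{-\gamma Q_I/v'}\le\prod_{k\in I}\Big(1+\frac{(4-o(1))\,c^4}{(1+\eta)\,\omega_k^4}\Big)^{-d}=\exp\big(-2dc\,(I_\eta-o(1))\big).$$
The last step is a Riemann sum of mesh $2\pi(1+\eta)/c$. The $N_t=o(c)$ omitted logarithms are bounded and do not affect it.

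The number of pairs $(\nu,I)$ is at most $|\mathcal G|\,|\mathcal K|^{N_t}=N^{1+o(1)}$. Since $2dc=(1+\varepsilon)^{1/5}\log N$, a union bound gives
$$\sup_{S\in\mathcal S_\tau}\mathrm{P_{FA}}\le N^{1-(1+\varepsilon)^{1/5}I_\eta+o(1)}\to0.$$

## 6. Behavior under $\mathcal H_1$ and detection rate

The next lemma limits the height of the walls of a spectral valley.

**Lemma 3.** *For a series containing only noise, the variances $V_k:=\mathbb E|Z^h_\ell(\nu,\omega_k)|^2$ satisfy*
$$\sum_{k\in\mathcal K}\frac{V_k}{\omega_k^2}\le(1+o(1))\frac{s(0)}{2b}.$$

*Proof.* By linearity we again take $s=p(\cdot-\xi)$. From (8), (13) and (3), $\sum_kV_k\le(1+o(1))/(2b)$. From (9), $V_k\le Cp(\omega_k-\xi)$. From (5), $s(0)^{-1/2}\le|\omega_k|+p(\omega_k-\xi)^{-1/2}$. Minkowski's inequality now gives
$$\Big(\sum_k\frac{V_k}{\omega_k^2\,s(0)}\Big)^{1/2}\le\Big(\sum_kV_k\Big)^{1/2}+\Big(C\sum_k\omega_k^{-2}\Big)^{1/2}.$$
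The last term is $O(c^{-1/2})=o(b^{-1/2})$. ∎

Assume $\rho\ge(1+\varepsilon)\rho_c$. Let $\alpha$ be the largest amplitude, $f$ its frequency, and $\nu$ the point of $\mathcal G$ nearest to $f$. Then $N|\nu-f|\to0$, so (6) gives $s(0)=(1+o(1))S(f)/N$. Consequently
$$\alpha^2/4\ge(1+\varepsilon-o(1))\,\rho_c\,s(0).\tag{15}$$

**Numerator.** The signal part of $Z_0^w(\nu,0)$ has modulus $(1+o(1))\alpha/2$. The other sinusoids and the mirror frequencies contribute $o(\alpha)$, by separation and the decay of $\hat w$. The noise part has variance at most $Cs(0)=o(\alpha^2)$. Hence
$$|Z_0^w(\nu,0)|^2=(1+o_P(1))\,\alpha^2/4.\tag{16}$$

**Denominator.** Let $u_k:=dV_k/\omega_k^2$. By Lemma 3, $\sum_ku_k\le\bar u$, where $\bar u=(1+o(1))\,d\,s(0)/(2b)$. We form a deterministic set $I$ by removing from $\mathcal K$:

- the $\lfloor N_t/2\rfloor$ indices with the largest $u_k$;
- for each sinusoid, the $\lfloor N_t/(2N_s)\rfloor$ indices whose frequencies are nearest to it.

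At most $N_t$ indices are removed, so $Q\le Q_I$.

Let $Q_I^{\rm noise}$ and $Q_I^{\rm signal}$ be the values of $Q_I$ computed from the noise alone and from the signal alone. On $I$ we have $u_k\le C\bar u/N_t$. Centered jointly Gaussian complex variables satisfy
$$\mathrm{Cov}(|Z|^2,|Z'|^2)=|\mathbb EZ\overline{Z'}|^2+|\mathbb EZZ'|^2.$$
With (9) and (10), this gives
$$\mathrm{Var}\,Q_I^{\rm noise}\le C\sum_{k\in I}u_k^2\le C\bar u^2/N_t.$$
Thus $Q_I^{\rm noise}\le(1+o_P(1))\bar u$.

Each remaining offset $\omega_k$ is at rescaled distance at least $\sqrt c/C$ from every sinusoid and its mirror image. The decay of $\hat h$ gives $Q_I^{\rm signal}\le C\alpha^2c^{-6}$. Since $\gamma\le Cc^4$, we get $\gamma Q_I^{\rm signal}=o(\alpha^2)$.

By (1) and (14), $\gamma\bar u=(1+o(1))(1+\varepsilon)^{4/5}\rho_c\,s(0)$. As $\sqrt{Q_I}$ is a seminorm of the data, (15) yields
$$\gamma\,Q(\nu)\le\big((1+\varepsilon)^{-1/5}+o_P(1)\big)\,\alpha^2/4.$$
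Comparison with (16) shows that $\mathrm{P_{DET}}\to1$ uniformly. Together with Sec. 5, this proves part (ii) of the Theorem.

## 7. Lower bound for all tests

The null noise will be a comb of $N^{1-o(1)}$ identical damped modes. Under the alternative, $N_s$ of these modes are each replaced by a valley containing a sinusoid. In this section $c:=(1-\varepsilon)^{1/5}c_0$.

### 7.1. A mode and a valley

For $t\in\mathbb R$, define
$$R_0(t):=\frac{e^{-b|t|}}{2b},\qquad R_1(t):=\frac{e^{-b|t|}\,e^{-c|t|}(\cos ct-\sin c|t|)}{2(b+2c)},$$
and let $\sigma_i(\omega):=\int_{\mathbb R}R_i(t)e^{-\mathrm i\omega t}dt$. The Laplace transform of $e^{-ct}(\cos ct-\sin ct)$ is $\zeta/(\zeta^2+2c\zeta+2c^2)$. Taking its real part at $\zeta=b+\mathrm i\omega$, we find
$$\sigma_0(\omega)=\frac1{\omega^2+b^2},\qquad\sigma_1(\omega)=\frac{\omega^2+b^2+2bc^2/(b+2c)}{\omega^4+2b(b+2c)\omega^2+(b^2+2bc+2c^2)^2}.$$
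The same formula with $b=0$ is nonnegative, which shows that $e^{b|t|}R_1(t)$ is positive semidefinite. Comparing coefficients of powers of $\omega^2$ shows that the ratio $q:=\sigma_1/\sigma_0$ takes values in $(0,1]$. Since $b=o(c)$, the bottom of the valley is
$$\sigma_1(0)=(1+o(1))\,\frac b{4c^3}.\tag{17}$$

Let $\psi(t):=t-1-\log t$. We have $q(cx)\to x^4/(x^4+4)$. Once $b\le c$, we also have $q(cx)\ge x^4/(x^4+6x^2+25)$, so $\psi(q(cx))$ is dominated by the integrable function $\log(1+6x^{-2}+25x^{-4})$. Therefore
$$\frac1{2\pi c}\int_{\mathbb R}\psi(q(\omega))\,d\omega\ \to\ \frac1{2\pi}\int_{\mathbb R}\Big[\log\Big(1+\frac4{x^4}\Big)-\frac4{x^4+4}\Big]dx=\frac{4\pi-\pi}{2\pi}=\frac32.\tag{18}$$

### 7.2. Likelihood ratio at one frequency

The sampled covariance $R_i(u/N)$ has PSD
$$S_i(\nu)=N\sum_{m\in\mathbb Z}\sigma_i(2\pi N(\nu+m)).$$
Let $\Sigma_i$ be the corresponding $N\times N$ covariance matrix. Then $0\prec\Sigma_1\preceq\Sigma_0$. Let $z>0$ be given by
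$$z^2:=\frac{dc}{2b(b+2)}.$$
Consider two laws for a block of $d$ circular complex Gaussian series:
$$\mathsf P_0:=\mathcal{CN}(0,\Sigma_0)^{\otimes d},\qquad\mathsf P_1:=\mathcal{CN}(z\mathbf 1,\Sigma_1)\otimes\mathcal{CN}(0,\Sigma_1)^{\otimes L}.$$

**Lemma 4.** *Under $\mathsf P_1$, the variable $\Lambda:=\log(d\mathsf P_1/d\mathsf P_0)$ satisfies $\mathbb E\Lambda\le(2+o(1))\,dc$ and $\mathrm{Var}\,\Lambda\le2\,\mathbb E\Lambda$.*

*Proof.* We have $\mathbb E\Lambda=dD+z^2\mathbf 1^\top\Sigma_0^{-1}\mathbf 1$, where
$$D=\mathrm{tr}(\Sigma_0^{-1}\Sigma_1)-N-\log\det(\Sigma_0^{-1}\Sigma_1).$$
The matrix $\Sigma_0$ is the covariance of an AR(1) process with coefficient $\theta=e^{-b/N}$, so
$$y^*\Sigma_0^{-1}y=2b|y_1|^2+\frac{2b}{1-\theta^2}\sum_{j=1}^{N-1}|y_{j+1}-\theta y_j|^2.$$
It follows that
$$\mathbf 1^\top\Sigma_0^{-1}\mathbf 1=2b+2b(N-1)\tanh\frac b{2N}\le b(b+2),$$
$$\mathrm{tr}(\Sigma_0^{-1}\Sigma_1)=\frac{R_1(0)}{R_0(0)}+(N-1)\int_{-1/2}^{1/2}\frac{S_1}{S_0}\,d\nu.$$

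The determinant of $\Sigma_i$ is the product of the successive prediction error variances. Each of these is at least $\exp\int\log S_i$, by the Kolmogorov–Szegő formula [16, Sec. 5.8]. Hence
$$\log\det\Sigma_i\ge\log R_i(0)+(N-1)\int_{-1/2}^{1/2}\log S_i\,d\nu,$$
with equality for $i=0$. We deduce
$$D\le\psi\Big(\frac b{b+2c}\Big)+N\int_{-1/2}^{1/2}\psi(S_1/S_0)\,d\nu.$$

The ratio $S_1(\nu)/S_0(\nu)$ is a weighted mean of the values $q(2\pi N(\nu+m))$. As $\psi$ is convex and nonnegative, $\psi(S_1/S_0)\le\sum_m\psi(q(2\pi N(\nu+m)))$. By (18),
$$D\le\log(1+2c/b)+(3/2+o(1))c=(3/2+o(1))c.$$
The term due to the mean is at most $z^2b(b+2)=dc/2$. This proves the first claim.

For the variance, choose coordinates in which $\Sigma_0=\mathrm{Id}$ and $\Sigma_1$ is diagonal. A coordinate with mean $m$ and variance $t\le1$ contributes $\psi(t)+|m|^2$ to $\mathbb E\Lambda$, and $(1-t)^2+2t|m|^2$ to $\mathrm{Var}\,\Lambda$. The claim follows from $(1-t)^2\le2\psi(t)$ on $(0,1]$. ∎

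### 7.3. Hiding the valleys in a comb

Let $M:=\lfloor N/\log^2N\rfloor$, and call *sites* the points of $\mathcal F\cap M^{-1}\mathbb Z$. Attach an independent block $(Y_{f,0},\dots,Y_{f,L})$ to each site $f$, and set
$$X_\ell(j):=\sqrt2\,\mathrm{Re}\sum_fe^{2\pi\mathrm ifj}\,Y_{f,\ell}(j).\tag{19}$$
Under the null, every block has law $\mathsf P_0$. For the alternative, divide the sites into $N_s$ groups of size $N^{1-o(1)}$. Choose one site uniformly and independently in each group, and give its block the law $\mathsf P_1$.

**Admissibility.** For every choice of sites, the noise in (19) is stationary Gaussian. Its autocovariance is a sum of terms $R_i(u/N)\cos(2\pi fu)$, so its PSD $S$ belongs to $\mathcal S_\tau$ by Sec. 7.1. Each chosen site $f$ adds a sinusoid of amplitude $\sqrt2z$ to $X_0$. These sinusoids are separated by at least $1/M\ge(\log N)/N$.

The sites, their mirror images and their integer translates are distinct points of $M^{-1}\mathbb Z$. Since $\sigma_1(\omega)\le\sigma_0(\omega)\le\omega^{-2}$, at a chosen site we have
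$$S(f)\le\frac N2\Big(\sigma_1(0)+\sum_{k\ne0}\frac{M^2}{(2\pi Nk)^2}\Big)\le\frac N2\Big(\sigma_1(0)+\frac1{12\log^4N}\Big).$$
By (17) and $c\le\log N$, the last term is $o(\sigma_1(0))$. Thus
$$\rho\ge(1-o(1))\frac{z^2}{\sigma_1(0)}=(1-o(1))\frac{2dc^4}{b^2(b+2)}=(1-o(1))(1-\varepsilon)^{4/5}\rho_c.$$
This exceeds $(1-\varepsilon)\rho_c$ for large $N$.

**Indistinguishability.** The data (19) are a fixed function of the blocks, so it is enough to bound the total variation distance between the laws of the blocks. For one group of $n$ sites, the likelihood ratio is $\mathcal L=n^{-1}\sum_fe^{\Lambda_f}$. Under the null, its truncation $n^{-1}\sum_fe^{\Lambda_f}\mathbf 1\{\Lambda_f\le t\}$ has mean $\mathsf P_1(\Lambda\le t)$ and variance at most $e^t/n$. Hence
$$\mathbb E_0|\mathcal L-1|\le2\,\mathsf P_1(\Lambda>t)+\sqrt{e^t/n}.\tag{20}$$
Take $t=\beta\log N$ with $(1-\varepsilon)^{1/5}<\beta<1$. The first term vanishes by Lemma 4 and Chebyshev's inequality. The second vanishes because $n=N^{1-o(1)}$.

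The $N_s$ groups are independent, so the total variation distance between the null and the mixture of alternatives tends to zero. This proves part (i) of the Theorem.

### 7.4. Proof of the Corollary

The Theorem holds along every sequence satisfying (2). There is therefore $a>0$ such that $1/2\le\rho^\star/\rho_c\le2$ whenever $N$ is large, $b\ge1$ and $db\le a\log N$. In this range $\rho_c\asymp(\log N)^4/(db)^3\gtrsim\log N$, which gives the claim.

Now let $db>a\log N$, where the claimed order is $\log N$. The quantity $\rho^\star$ is nonincreasing in $d$, since simulations can be discarded. It is nonincreasing in $b$, since the classes are nested. Choose an integer $d'\in[1,d]$ and $b'\in[1,b]$ with
$$\tfrac a2\log N\le d'b'\le a\log N.$$
The first case applied to $(d',b')$ gives $\rho^\star=O(\log N)$.

Conversely, take white noise, and take as sites the multiples of $\lceil\log N\rceil/N$ in $\mathcal F$. The Fourier coefficients of $X_0$ are independent. A sinusoid of SNR $\rho$ at one site changes only that coefficient, and the log likelihood ratio has law $\mathcal N(\rho,2\rho)$ under the alternative. Applying (20) with $\rho=\frac12\log N$ and $t=\frac34\log N$ gives $\rho^\star\ge\frac12\log N$ for large $N$. ∎

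## 8. Conclusion

For Gaussian noise with coherence time at most $\tau$, we have found the minimax SNR of detection with $L$ unbiased simulations. The result is exact to first order under (2), and holds up to constants for all $L$ and all $\tau\le N$.

When $\tau$ is proportional to $N$ and $L\ge1$ is fixed, the requirement $N^{1/L}$ of the test in [1] can be reduced to order $(\log N)^4$, and no detector does better. Under (2), the smallest uniformly detectable amplitude scales as $(L+1)^{-3/2}$, so the first simulation divides the required signal power by eight. For $\tau\le N$, the order $\log N$ available with a known PSD is reached if and only if $L+1\gtrsim(\tau/N)\log N$.

These results are asymptotic. We have not evaluated the test (14) at practical record lengths, and uneven sampling and biased simulations are not covered.
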